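# Almost Everywhere Approximation by Feedforward Networks of Fixed Width: The Exact Order in Three Variables, and up to a Logarithm in Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with one hidden layer of $N$ units computes a sum of $N$ ridge functions. For functions of $n$ variables with $r$ bounded derivatives, the best error of such sums has order $N^{-r/(n-1)}$ in every $L^p$, $p\ge1$. We study the error when a set of arbitrarily small measure may be discarded, *with $N$ independent of the measure of that set*. We prove a lower bound of order $N^{-r}$ for all $n\ge2$. It is attained for $n=3$, and attained up to a factor $(\log N)^r$ for $n=4$. In particular, every polynomial of degree $d$ in three variables is an almost everywhere limit of sums of $2d+1$ ridge functions, and the constant 2 is best possible. In four variables $O(d\log d)$ terms suffice, while $L^1$ convergence requires order $d^3$. For $n\ge5$ we obtain the exponent $r/\lceil (n-1)/3\rceil$, up to logarithms, without a matching lower bound. The lower bounds hold for every measurable activation function. The upper bounds hold for one specially constructed smooth activation function.

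**Keywords:** Feedforward networks, Ridge functions, Almost everywhere convergence, Lower bounds, $L^p(\mu)$ approximation.

## 1 Background

Leshno, Lin, Pinkus and Schocken (1993) proved that networks with one hidden layer and a locally bounded, piecewise continuous activation function are universal approximators exactly when that function is not (a.e.) a polynomial. Their Proposition 2 extends this to $L^p(\mu)$ for absolutely continuous, compactly supported $\mu$.

Their Remark 2 concerns the number of units. It observes that, for a suitable activation function, one unit can imitate any continuous ridge function $F(\mathbf w\cdot\mathbf x)$. The limit on the efficiency of these networks is therefore the number of ridge functions required.

For Lebesgue measure, this number was determined by Maiorov (1999, 2010) and Gordon, Maiorov, Meyer and Reisner (2002). Geuchen, Salanevich, Schavemaker and Voigtlaender (2024) repaired a gap in the 2010 proof and extended the result. Maiorov and Pinkus (1999) drew the consequences for networks.

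**Ridge Approximation Theorem:** *Let $n\ge2$ and $1\le p\le\infty$. On the unit ball of $R^n$, the worst-case $L^p$ error in approximating the unit ball of $W^{r,\infty}$ by sums of $N$ ridge functions has exact order $N^{-r/(n-1)}$.*

By Jackson's theorem, it follows that order $d^{n-1}$ ridge functions are needed to obtain all polynomials of degree $d$ as $L^1$ limits.

In this paper we keep $N$ fixed and pass to almost everywhere limits. In two variables the order of approximation does not change. In three variables $d^2$ is replaced by $d$, and in four variables $d^3$ is replaced by at most $d\log d$. We are not aware of published results that determine these orders.

Several of our tools are old. Letting weight vectors coalesce to produce derivatives is the device of Step 3 of Leshno et al. The freedom to prescribe a function and its derivatives separately outside a small set goes back to Lusin; see Peetre (1975) and Alberti (1991). Difference and differential operators that annihilate ridge sums are standard; see Pinkus (2015). Our radial lower bound adapts the method of Oskolkov (1997), which builds on Logan and Shepp (1975). The main new construction is a doubling procedure along the twisted cubic (Step 5 below).

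## 2 Feedforward networks and ridge functions

We write $\mathbf x=(x_0,\dots,x_{n-1})$ and $I^n=[-1,1]^n$, and denote Lebesgue measure by $\lambda$. A network with $N$ hidden units and activation function $\sigma$ computes

$$\sum_{j=1}^N\beta_j\,\sigma(\mathbf w_j\cdot\mathbf x+\theta_j).$$

Let $\mathcal N_N(\sigma)$ be the set of these functions. For continuous $\sigma$ it is contained in

$$\mathcal R_N=\Big\{\sum_{j=1}^NF_j(\mathbf w_j\cdot\mathbf x):\ \mathbf w_j\in R^n,\ F_j\in C(R)\Big\}.$$

We state the theorems for $\mathcal R_N$. The proofs of the lower bounds use only the measurability of the $F_j$, so they apply to $\mathcal N_N(\sigma)$ for every measurable $\sigma$. Proposition 3 transfers the upper bounds to networks.

## 3 Definitions

**Definition 1:** For $f\in C(I^n)$, let $e_N(f)$ be the infimum of all $\varepsilon>0$ such that

$$\inf_{h\in\mathcal R_N}\lambda\{\mathbf x\in I^n:|f(\mathbf x)-h(\mathbf x)|>\varepsilon\}=0.$$

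Thus $e_N(f)=0$ exactly when $f$ is an almost everywhere limit of a sequence from $\mathcal R_N$. Also $e_N(f)\le e_N(g)+\|f-g\|_\infty$.

**Definition 2:** For an integer $r\ge1$, let

$$E_N(n,r)=\sup\{e_N(f):\|f\|_{C^r(I^n)}\le1\}.$$

**Definition 3:** Let $\Pi_d$ be the space of polynomials of degree at most $d$ on $R^n$. We denote by $\nu_n(d)$ the least $N$ such that $e_N(P)=0$ for every $P\in\Pi_d$.

## 4 Results

Throughout, $\ell=\lceil (n-1)/3\rceil$.

**Theorem 1:** *Let $d\ge1$. Then*

$$2d+1-4\sqrt d\ \le\ \nu_3(d)\ \le\ 2d+1,$$

*and for $n\ge4$,*

$$(n-1)d+1-(n-1)^2d^{1/(n-1)}\ \le\ \nu_n(d)\ \le\ \big(8d\log_2(4d)\big)^{\ell}.$$

**Theorem 2:** *Let $n\ge2$ and $r\ge1$. There are constants $c,C>0$, depending only on $n$ and $r$, such that for all $N\ge2$,*

$$cN^{-r}\ \le\ E_N(n,r)\ \le\ \begin{cases}CN^{-r},&n=2,3,\\ CN^{-r}(\log N)^r,&n=4,\\ CN^{-r/\ell}(\log N)^r,&n\ge5.\end{cases}$$

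In the upper bounds, a single exceptional set can serve all functions and all widths.

**Proposition 3:** *There is a $\sigma\in C^\infty(R)$ with the following property. For every $n\ge3$ and $\eta>0$ there are a compact set $K\subset I^n$ with $\lambda(I^n\setminus K)<\eta$, and a probability measure $\mu$ on $I^n$ equivalent to $\lambda$, such that*

$$\inf_{h\in\mathcal N_N(\sigma)}\|f-h\|_X\le\inf_{P\in\Pi_d}\|f-P\|_{C(I^n)}$$

*for all $f\in C(I^n)$, $d\ge1$ and $N\ge\nu_n(d)$. Here $X$ is $C(K)$ or any $L^p(\mu)$, $1\le p<\infty$. In particular, the upper rates of Theorem 2 hold in these norms.*

## 5 Discussion and Conclusion

The measure in Proposition 3 is among those allowed in Proposition 2 of Leshno et al., and it has the same null sets as Lebesgue measure on the cube. So for $n\ge3$ the lower bound $N^{-r/(n-1)}$ does not extend to all the spaces in which they prove density.

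The activation function in Proposition 3 is artificial. For any other non-polynomial activation in their class, their Theorem 1 approximates each ridge function by units with parallel weight vectors. Our upper bounds then count the lines through the origin on which the weight vectors lie. The constructions use nearly parallel weights and very large coefficients, so they concern expressive power only.

Two questions remain open. First, we do not know whether the logarithm is needed for $n=4$, or what the correct exponent is for $n\ge5$. Second, our lower bounds require the exceptional measure to tend to zero with $N$ fixed. We claim no lower bound on a fixed set such as $K$.

## 6 Proofs

Below, a *measure* is a finite Borel measure with compact support, and $[t^i]$ extracts a Taylor coefficient at $t=0$.

**Definition 4:** A linear space $V\subset C(R^n)$ is *$N$-attainable* if the following holds. For every finite family $f_1,\dots,f_p\in V$, every measure $\mu$ and every $\varepsilon>0$, there are vectors $\mathbf w_1,\dots,\mathbf w_N$, common to the family, and functions $F_{ij}\in C(R)$ with

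$$\mu\Big\{\Big|f_i(\mathbf x)-\sum_{j=1}^NF_{ij}(\mathbf w_j\cdot\mathbf x)\Big|>\varepsilon\Big\}<\varepsilon,\qquad i=1,\dots,p.$$

We write $\overline V$ for the linear space of continuous functions that lie, for every measure $\mu$, in the closure of $V$ in $\mu$-measure.

**Definition 5:** For a smooth curve $\gamma$ in $R^n$ defined near $t_0$, let

$$J_m(\gamma,t_0)=\operatorname{span}\big\{\partial_t^iF(\gamma(t)\cdot\mathbf x)|_{t=t_0}:\ 0\le i<m,\ F\in C^\infty(R)\big\}.$$

We abbreviate $J_m(\gamma,0)$ to $J_m(\gamma)$. By the chain rule, this space is unchanged by a smooth invertible change of parameter fixing $0$.

### Proof of Theorem 1

Steps 1–6 give the upper bounds, and Steps 7 and 8 give the lower bounds.

**Step 1.** *(a) If $V$ is $N$-attainable, so are its subspaces, $\overline V$, and $V\circ T$ for every linear map $T$ into $R^n$. If $V'$ is $N'$-attainable, then $V+V'$ is $(N+N')$-attainable.*

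*(b) Let $V_\varepsilon$, $\varepsilon>0$, be $N$-attainable spaces. Suppose every member of a set $S$ is a locally uniform limit, as $\varepsilon\to0$, of functions $f_\varepsilon\in V_\varepsilon$. Then $\operatorname{span}S$ is $N$-attainable.*

For $V\circ T$, apply the definition to the image of $\mu$ under $T$. The other assertions follow from the triangle inequality, since only finitely many functions are involved at a time. ∎

**Step 2.** *(a) $J_m(\gamma)$ is $m$-attainable.*

*(b) Let $\gamma^\varepsilon(t)$ be smooth in $(\varepsilon,t)$ near $(0,0)$. Every member of $J_{2m}(\gamma^0)$ is a locally uniform limit, as $\varepsilon\to0$, of members of $J_m(\gamma^\varepsilon,0)+J_m(\gamma^\varepsilon,\varepsilon)$.*

A divided difference of order $i$ equals $1/i!$ times the $i$-th derivative at an intermediate point.

For (a), take divided differences of $t\mapsto F(\gamma(t)\cdot\mathbf x)$ at the nodes $0,\varepsilon,\dots,i\varepsilon$, where $i<m$. They involve only the $m$ vectors $\gamma(0),\dots,\gamma((m-1)\varepsilon)$, so Step 1(b) applies.

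For (b), let $i<2m$. Take the divided difference of $t\mapsto F(\gamma^\varepsilon(t)\cdot\mathbf x)$ at $i+1$ nodes, each equal to $0$ or $\varepsilon$, with neither repeated more than $m$ times. It lies in the stated sum and converges locally uniformly to $[t^i]F(\gamma^0(t)\cdot\mathbf x)$. ∎

The next step is the one that requires an exceptional set.

**Step 3.** *Put $\mathbf w=\gamma(0)$, $u(t)=(\gamma(t)-\mathbf w)\cdot\mathbf x$, and*

$$H_m(\gamma)=\operatorname{span}\{G(\mathbf w\cdot\mathbf x)\,[t^i]u(t)^j:\ 0\le j\le i<m,\ G\in C(R)\}.$$

*Then $H_m(\gamma)\subset\overline{J_m(\gamma)}$. Moreover, if $\tilde\gamma(t)=A(t)\mathbf w+B(t)\gamma(t)$ with smooth scalar functions $A,B$, then $J_m(\tilde\gamma)\subset H_m(\gamma)$.*

Write $a=\mathbf w\cdot\mathbf x$. Since $u(0)=0$, Taylor's formula gives

$$[t^i]F(\gamma(t)\cdot\mathbf x)=\sum_{q=0}^i\frac{F^{(q)}(a)}{q!}\,[t^i]u(t)^q.\tag{1}$$

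Fix $G$, indices $j\le i$, a measure $\mu$ and $\varepsilon>0$. Let $\mu'$ be the image of $\mu$ under $\mathbf x\mapsto a$. Partition a bounded interval containing the support of $\mu'$ into intervals of length less than $\delta$, whose endpoints are not atoms of $\mu'$. Delete small open neighborhoods of the endpoints, of total $\mu'$-measure less than $\varepsilon$.

In each remaining closed interval choose a point $c$ and set $F(s)=G(c)(s-c)^j$. Extend $F$ smoothly across the gaps. On the remaining intervals,

$$F^{(q)}=O(\delta)\quad(q<j),\qquad F^{(j)}/j!=G(c),\qquad F^{(q)}=0\quad(q>j).$$

The polynomials $[t^i]u^q$ are bounded on the support of $\mu$, and $G$ is uniformly continuous on bounded sets. For small $\delta$, therefore, (1) is within $\varepsilon$ of $G(a)[t^i]u^j$ outside a set of $\mu$-measure less than $\varepsilon$. This proves the first assertion.

For the second, $\tilde\gamma(t)\cdot\mathbf x=(A+B)(t)\,a+B(t)u(t)$, so

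$$[t^i]F(\tilde\gamma(t)\cdot\mathbf x)=\sum_{j=0}^i[t^i]\left(\frac{F^{(j)}((A+B)(t)\,a)\,B(t)^j}{j!}\,u(t)^j\right).$$

Every Taylor coefficient of the fraction is a continuous function of $a$ alone. Hence the sum belongs to $H_m(\gamma)$. ∎

For $q\ge1$, define a space of functions on $R^{q+1}$ by

$$U(d,q)=\operatorname{span}\{G(x_0)P(x_1,\dots,x_q):\ G\in C(R),\ \deg P\le d\}.$$

Since $\Pi_d\subset U(d,n-1)$, we have $\nu_n(d)\le N$ whenever $U(d,n-1)$ is $N$-attainable.

**Step 4.** *$U(d,2)$ is $(2d+1)$-attainable.*

Take $\gamma(t)=(1,t,t^2)$, so that $u(t)=tx_1+t^2x_2$. Then

$$[t^{\alpha+2\beta}]\,u(t)^{\alpha+\beta}=\binom{\alpha+\beta}{\beta}x_1^\alpha x_2^\beta.$$

If $\alpha+\beta\le d$, then $\alpha+2\beta\le2d$. Thus $U(d,2)\subset H_{2d+1}(\gamma)$, and Steps 1–3 apply. ∎

We now work in $R^4$. For $k\ge2$, let $\Gamma_k$ be the set of curves $\gamma=(\gamma_0,\gamma_1,\gamma_2,\gamma_3)$, analytic near $0$, such that

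$$(\gamma_1,\gamma_2,\gamma_3)(t)=(t,t^2,t^3)+O(t^k).$$

No further condition is placed on $\gamma_0$. Let $V(m,k)$ be the linear span of all the spaces $J_m(\gamma)$ with $\gamma\in\Gamma_k$. The next step doubles $m$ while increasing $k$ by only 2.

**Step 5.** *If $V(m,k)$ is $N$-attainable, then $V(2m,k+2)$ is $2N$-attainable.*

For a function $h$ analytic near $0$, define

$$\gamma_h^\varepsilon(t)=\left(1+h(t)\frac{t^k-(t-\varepsilon)^k}{\varepsilon},\ \ t+t^kh(t),\ \ t(t-\varepsilon),\ \ t^2(t-\varepsilon)\right).$$

The quotient is a polynomial in $(\varepsilon,t)$. Hence the family is analytic near $(0,0)$, with

$$\gamma_h^0(t)=\big(1+kt^{k-1}h(t),\ t+t^kh(t),\ t^2,\ t^3\big).\tag{2}$$

For $\mathbf p\in R^4$ put $p'=p_1-\varepsilon p_0$, and define

$$S_\varepsilon\mathbf p=(p_0,\ p_1,\ p_2+\varepsilon p_1,\ p_3+\varepsilon p_2+\varepsilon^2p_1),$$

$$T_\varepsilon\mathbf p=(p_0,\ p',\ p_2-\varepsilon p',\ p_3-2\varepsilon p_2+\varepsilon^2p').$$

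These linear maps are invertible and *do not depend on $h$*. Put $\tau=t-\varepsilon$. Along $\gamma_h^\varepsilon$ we have $p'=\tau+\tau^kh(t)$. Substitution gives, with $h=h(t)$,

$$S_\varepsilon\gamma_h^\varepsilon(t)=(*,\ t+t^kh,\ t^2+\varepsilon t^kh,\ t^3+\varepsilon^2t^kh),$$

$$T_\varepsilon\gamma_h^\varepsilon(t)=(*,\ \tau+\tau^kh,\ \tau^2-\varepsilon\tau^kh,\ \tau^3+\varepsilon^2\tau^kh).$$

For small $\varepsilon$, the first curve belongs to $\Gamma_k$ in the parameter $t$, and the second belongs to $\Gamma_k$ in the parameter $\tau$.

For an invertible matrix $S$ we have $\gamma\cdot\mathbf x=S\gamma\cdot S^{-\top}\mathbf x$. Consequently

$$J_m(\gamma_h^\varepsilon,0)+J_m(\gamma_h^\varepsilon,\varepsilon)\ \subset\ V(m,k)\circ S_\varepsilon^{-\top}+V(m,k)\circ T_\varepsilon^{-\top}.$$

The right side is $2N$-attainable and independent of $h$. By Steps 2(b) and 1(b), the space

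$$W=\operatorname{span}\bigcup_hJ_{2m}(\gamma_h^0)$$

is $2N$-attainable.

It remains to prove that $V(2m,k+2)\subset\overline W$. Let $\gamma\in\Gamma_{k+2}$, and put

$$s=\gamma_3/\gamma_2=t\,(1+O(t^{k-1})),\qquad B=\gamma_2/s^2=1+O(t^{k-1}).$$

Since $k\ge2$, the function $s$ is an analytic local parameter and $B(0)=1$. Also $\gamma_1/B=s+O(s^k)$. Hence there is an analytic $h$ with

$$(\gamma_1,\gamma_2,\gamma_3)=B\cdot(s+s^kh(s),\ s^2,\ s^3).$$

Compare this with (2), and note that $\gamma_h^0(0)=(1,0,0,0)$. In the parameter $s$ we obtain

$$\gamma=A(s)\gamma_h^0(0)+B(s)\gamma_h^0(s)$$

for an analytic function $A$. Step 3 now gives $J_{2m}(\gamma)\subset\overline{J_{2m}(\gamma_h^0)}\subset\overline W$. ∎

**Step 6.** *There is an integer $M\le8d\log_2(4d)$ such that $U(d,n-1)$ is $M^\ell$-attainable for every $n\ge4$.*

For $\gamma\in\Gamma_2$ we have $\gamma(0)=(*,0,0,0)$ and $\gamma'(0)=(*,1,0,0)$. So $V(2,2)$ consists of functions of the form $G_0(x_0)+G_1(x_0)x_1$. These belong to $H_2$ of the curve $(1,t,0,0)$, and therefore $V(2,2)$ is 2-attainable. By Step 5 and induction,

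$$V(2^L,2L)\ \text{ is }2^L\text{-attainable for every }L\ge1.$$

Let $L\ge2$ be the least integer with $2^L>2Ld$, and put $M=2^L$ and $k=2L$. The inequality fails at $L=2$ and holds at $\lceil2\log_2(4d)\rceil$. Minimality therefore gives

$$M\le4(L-1)d\le8d\log_2(4d).$$

For $\xi\in R^3$, the curve

$$\gamma(t)=(1,\ t+\xi_1t^k,\ t^2+\xi_2t^k,\ t^3+\xi_3t^k)$$

belongs to $\Gamma_k$. Since $k>3$, it satisfies

$$[t^{jk}]u(t)^j=(\xi_1x_1+\xi_2x_2+\xi_3x_3)^j.$$

For $j\le d$ we have $jk<M$. As $\xi$ varies, these powers span the homogeneous polynomials of degree $j$ in $x_1,x_2,x_3$. Step 3 gives $U(d,3)\subset\overline{V(M,k)}$, so $U(d,3)$ is $M$-attainable.

Next suppose that $U(d,q)$ is $N$-attainable. Write a member of $U(d,q+3)$ as $\sum_if_i(\mathbf y)P_i(\mathbf z)$, where $\mathbf y=(x_0,\dots,x_q)$, $\mathbf z\in R^3$, $f_i\in U(d,q)$ and $\deg P_i\le d$. Given finitely many such members and a measure $\mu$, approximate all the $f_i$ with common vectors $\mathbf w_1,\dots,\mathbf w_N$, using the marginal of $\mu$ in $\mathbf y$. The $P_i$ are bounded on the support of $\mu$. We therefore obtain approximations in $\mu$-measure of the form

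$$\sum_{j=1}^N\Big(\sum_iF_{ij}(\mathbf w_j\cdot\mathbf y)P_i(\mathbf z)\Big).$$

The $j$-th inner sum belongs to $U(d,3)$ composed with the linear map $(\mathbf y,\mathbf z)\mapsto(\mathbf w_j\cdot\mathbf y,\mathbf z)$. That space is $M$-attainable, so $U(d,q+3)$ is $NM$-attainable.

Thus $U(d,3\ell)$ is $M^\ell$-attainable. Setting the surplus variables equal to zero, as Step 1(a) allows, completes the step. ∎

We turn to the lower bounds.

**Step 7.** *Let $f\in C(I^n)$, let $Y\subset R^n$ be a subspace of dimension $s\ge2$, and let $N\le(s-1)k$. There are unit vectors $\mathbf v_1,\dots,\mathbf v_k\in Y$ and a function $g\in L^\infty(I^n)$ such that*

$$\|f-g\|_\infty\le e_N(f),\qquad\partial_{\mathbf v_1}\cdots\partial_{\mathbf v_k}g=0,$$

*where the equation holds in the sense of distributions in the interior of $I^n$.*

Choose $h_i\in\mathcal R_N$ such that the set $Z_i=\{\mathbf x\in I^n:|f-h_i|>e_N(f)+1/i\}$ has measure less than $1/i$. Let $g_i$ equal $f$ on $Z_i$ and $h_i$ elsewhere.

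Divide the $N$ weight vectors of $h_i$ into $k$ groups of size at most $s-1$. Choose a unit vector $\mathbf v_j^i\in Y$ orthogonal to the $j$-th group. With $\Delta_{\mathbf v}\varphi=\varphi(\cdot+\mathbf v)-\varphi$, the operator

$$D_\tau^i=\prod_{j=1}^k\Delta_{\tau\mathbf v_j^i}$$

annihilates $h_i$ for every $\tau$.

After passing to a subsequence, $\mathbf v_j^i\to\mathbf v_j$ and $g_i\to g$ weak-star in $L^\infty$. In particular $\|f-g\|_\infty\le e_N(f)$.

Let $\varphi$ be a test function in the interior of $I^n$. Take $\tau>0$ with $k\tau$ less than the distance from its support to the boundary. On that support, $D_\tau^ig_i$ is bounded uniformly in $i$ and vanishes outside a set of measure at most $2^k/i$. Hence

$$\int g_i\,D^i_{-\tau}\varphi=\int(D^i_\tau g_i)\,\varphi\longrightarrow0.$$

Since $D^i_{-\tau}\varphi$ converges uniformly, we get $\int g\prod_j\Delta_{-\tau\mathbf v_j}\varphi=0$. Divide by $\tau^k$ and let $\tau\to0$. ∎

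**Step 8.** *For $n\ge3$, $\nu_n(d)\ge(n-1)d+1-(n-1)^2d^{1/(n-1)}$.*

Let $\mathcal H_j$ be the space of homogeneous polynomials of degree $j$ on $R^n$. Put $j=\lfloor(n-1)d^{1/(n-1)}\rfloor$. Since $(n-1)!\le(n-1)^{n-2}$,

$$\dim\mathcal H_j\ge\frac{(j+1)^{n-1}}{(n-1)!}>(n-1)d.$$

If $j\ge d$, the assertion follows from $\nu_n(d)\ge1$. Otherwise let $k=d-j$, and suppose that $\nu_n(d)\le(n-1)k$. By Step 7 with $Y=R^n$, each member of $\mathcal H_d$ lies in the kernel of some operator $\partial_{\mathbf v_1}\cdots\partial_{\mathbf v_k}$.

Every such operator maps $\mathcal H_d$ onto $\mathcal H_j$. The kernels therefore form a smooth vector bundle over $(S^{n-1})^k$, whose total dimension is

$$(n-1)k+\dim\mathcal H_d-\dim\mathcal H_j<\dim\mathcal H_d.$$

Its image in $\mathcal H_d$ has measure zero, a contradiction. Thus $\nu_n(d)\ge(n-1)(d-j)+1$. This proves the step and Theorem 1. ∎

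**Remark 1.** The number $2d+1$ in Step 4 is exactly optimal. Let $\mathbf y=(x_1,x_2)$ and $f=\sum_{|\alpha|\le d}e^{c_\alpha x_0}\mathbf y^\alpha$, with distinct nonzero $c_\alpha$. If $e_{2d}(f)=0$, Step 7 gives a nonzero homogeneous polynomial $P$ of degree $d$ with $P(\partial)f=0$. Independence of the exponentials gives $P(c_\alpha,\partial_{\mathbf y})\mathbf y^\alpha=0$ for each $\alpha$. Evaluating at $\mathbf y=0$ shows that every coefficient of $P$ vanishes, which is impossible.

### Proof of Theorem 2

By Jackson's theorem, a function in the unit ball of $C^r(I^n)$ is within $C(n,r)d^{-r}$ of $\Pi_d$ in the uniform norm. Hence $E_N(n,r)\le C(n,r)d^{-r}$ whenever $\nu_n(d)\le N$.

For $n=3$ take $d=\lfloor(N-1)/2\rfloor$. The same choice works for $n=2$, by setting $x_2=0$ in Step 4. For $n\ge4$, Theorem 1 allows $d$ of order $N^{1/\ell}/\log N$. Small $N$ are covered by $E_N\le1$. This proves the upper bounds.

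For the lower bound, put $\mathbf y=(x_0,x_1)$ and

$$f(\mathbf x)=\cos(8\pi N|\mathbf y|^2).$$

Since $\|f\|_{C^r}\le C(r)N^r$, it suffices to show that $e:=e_N(f)\ge1/4$.

Apply Step 7 with $Y$ the $\mathbf y$-plane and $k=N$. If $n>2$, average the resulting function over the other variables against a nonnegative test function of integral one. We obtain a function $g(\mathbf y)$ on the unit disc $D$ such that

$$|f-g|\le e\ \text{ a.e.},\qquad P(\partial)g=0,$$

where $P$ is a nonzero real homogeneous polynomial of degree $N$ in two variables. Below, $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(D)$, and $\operatorname{av}$ is the mean over the unit circle.

**Step A.** *For every $m\ge2N$ there is a real homogeneous polynomial $Q_m$ of degree $2m$, divisible by $P$, with $\operatorname{av}Q_m=1$ and $\operatorname{av}Q_m^2\le2$.*

On the circle, the complex homogeneous polynomials of degree $2N$ have the orthonormal basis $e^{2ij\theta}$, $|j|\le N$. The multiples of $P$ form a subspace of dimension $N+1$. The squared norms of the projections of the $2N+1$ basis vectors onto this subspace sum to $N+1$. So for some $j$, the projection $q$ of $e^{2ij\theta}$ satisfies

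$$\rho:=\operatorname{av}|q|^2=\operatorname{av}(e^{-2ij\theta}q)>1/2.$$

Since $|j|\le N\le m-N$, the function $e^{-2ij\theta}$ is the restriction of a homogeneous polynomial $z$ of degree $2(m-N)$. Take $Q_m=\operatorname{Re}(zq)/\rho$. It is divisible by $P$ because $P$ is real, and $\operatorname{av}Q_m^2\le1/\rho$. ∎

**Step B.** *Let $A$ be the distance in $L^2(D)$ from $f$ to the polynomials of degree less than $2N$ in $|\mathbf y|^2$. Then $A\le\sqrt{2\pi}\,e$.*

Let $b_m=(1-|\mathbf y|^2)^{2m}$ on $D$, and let $b_m=0$ outside $D$. For a real homogeneous polynomial $Q$ of degree $2m$, put $\psi_Q=c_mQ(\partial)b_m$, where $c_m>0$ is chosen below.

Since $b_m\in W_0^{2m,2}(D)$, integration by parts shows that $\psi_Q$ is orthogonal to all polynomials of degree less than $2m$. On $D$ it is itself a polynomial of degree at most $2m$. Thus functions $\psi_Q$ with different $m$ are orthogonal. Approximating $b_m$ by test functions also gives

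$$\langle g,\psi_Q\rangle=0\quad\text{whenever }P\text{ divides }Q.\tag{3}$$

The Fourier transform of $b_m$ is radial. By Plancherel's theorem in polar coordinates, we can choose $c_m$ so that

$$\|\psi_Q\|_2^2=\operatorname{av}Q^2\quad\text{for all }Q\text{ of degree }2m.$$

Let $L_m$ be $\psi_Q$ for $Q(\xi)=|\xi|^{2m}$. The $L_m$ are orthonormal, and $L_m$ is a polynomial of degree at most $m$ in $|\mathbf y|^2$. They therefore form an orthonormal basis of the radial functions in $L^2(D)$. With $a_m=\langle f,L_m\rangle$, we have $A^2=\sum_{m\ge2N}a_m^2$. Since $f$ is radial, averaging over rotations gives $\langle f,\psi_Q\rangle=a_m\operatorname{av}Q$.

Now put $\varphi=\sum_{m\ge2N}a_m\psi_{Q_m}$. By Step A and (3),

$$\|\varphi\|_2^2\le2A^2,\qquad\langle f,\varphi\rangle=A^2,\qquad\langle g,\varphi\rangle=0.$$

Hence $A^2=\langle f-g,\varphi\rangle\le\sqrt\pi\,e\cdot\sqrt2A$. ∎

**Step C.** *$A^2\ge\pi/8$.*

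Substituting $s=|\mathbf y|^2$ gives

$$A^2=\pi\min_{\deg q<2N}\int_0^1|\cos(8\pi Ns)-q(s)|^2\,ds.$$

The interval $[0,1]$ consists of $4N$ periods of the cosine. On at least $2N$ of them, $q$ does not change sign. On half of each such period the product of $q$ and the cosine is nonpositive, so the integrand there is at least $\cos^2(8\pi Ns)$. Each such period thus contributes at least $1/(16N)$, and the integral is at least $1/8$.

Steps B and C give $e\ge1/4$, which proves Theorem 2. ∎

### Proof of Proposition 3

We choose $\sigma$ following Remark 2 of Leshno et al. Enumerate the univariate polynomials with rational coefficients as $q_1,q_2,\dots$. Take a smooth $\sigma$ with $\sigma(3m+s)=q_m(s)$ for $|s|\le1$. By the Weierstrass theorem and a rescaling of the weight vector, every continuous ridge function is a uniform limit on $I^n$ of single units. So $\mathcal N_N(\sigma)$ is uniformly dense in $\mathcal R_N$ on $I^n$.

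Enumerate as $(d_i,P_i)$, $i\ge1$, all pairs in which $d_i\ge1$ and $P_i\in\Pi_{d_i}$ has rational coefficients. For $i,j\ge1$ choose $h_{ij}\in\mathcal N_{\nu_n(d_i)}(\sigma)$ such that

$$Z_{ij}=\{\mathbf x\in I^n:|h_{ij}-P_i|>1/j\}$$

has measure less than $\eta2^{-i-j}$. These sets are relatively open. Hence $K=I^n\setminus\bigcup_{i,j}Z_{ij}$ is compact, and $\lambda(I^n\setminus K)<\eta$. For every $i$, we have $h_{ij}\to P_i$ uniformly on $K$.

By the Borel–Cantelli lemma, almost every point lies in only finitely many $Z_{ij}$. Thus $h_{ij}\to P_i$ almost everywhere for every $i$, and

$$\Phi=\sup_{i,j}|h_{ij}-P_i|$$

is finite almost everywhere. Let $\mu$ be the probability measure with density proportional to $e^{-\Phi}$. It is equivalent to $\lambda$ on $I^n$. Since $\Phi^pe^{-\Phi}$ is bounded, dominated convergence gives $h_{ij}\to P_i$ in $L^p(\mu)$ for every $p<\infty$.

For each of the spaces $X$, the closure of $\mathcal N_N(\sigma)$ therefore contains $\Pi_d$ when $N\ge\nu_n(d)$. The proposition follows because $\|\cdot\|_X\le\|\cdot\|_{C(I^n)}$. ∎
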